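# Gaussian Jump Kernels Inflate Tails: Sharp Exponents for Jump-Diffusion Generator Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfohl et al. make generator matching with jumps tractable by fitting scaled Gaussians to the jump kernel. We determine the tails that this model generates at the exact minimizer of its loss. Data with tail index $\gamma$ yield samples with tail index $\min\{\gamma,1+\gamma/S\}$, where $S>1+1/d$ is an explicit variance ratio. On the line, $2<S\le 4.311\ldots$, and data of finite variance can yield samples of infinite variance. When trained on a Merton process observed at $n$ times, with smoothing on the diffusive scale, the model produces $n^{1/2-1/S+o(1)}$ macroscopic jumps. Superposition with the diffusion bridge changes neither exponent. Capping the jump covariance at the variance of the bridge restores the tail exponent, and no larger cap does so for all data.

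## 1 Introduction

Generative models for time series are often used to assess the risk of rare, large moves. Generator matching [2] allows such a model to jump. Pfohl, Chemseddine, Hagemann, Steidl, Wald and Jahn [1] combine it with the autoregressive bridges of [3]. They restrict the learned jump kernel to scaled Gaussians, for which the Kullback–Leibler loss depends only on the mass and the first two moments of the target. They list this restriction as a limitation. We ask what it does to the probability of a large move when data and optimization are perfect.

In earlier results on generated tails, the output inherits its tail from the noise. Lipschitz maps of Gaussian noise have light tails [4, 5]. The closest work we know is that of Hammani and Boyer [6]. They show that, with exact scores and initialization at the reference law, Brownian samplers stay light-tailed and stable samplers have the index of the stable noise. Post-processing methods accordingly add missing tail mass [7].

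For time series with jumps, [8] constructs Schrödinger bridges, and [9] bounds the Kullback–Leibler error of conditional diffusion models. The population dynamics learned from diffusion bridges are studied in [10]. The stability theorem of [1] propagates a one-step Wasserstein error, which it takes as given. To our knowledge, the tails generated by the Gaussian jump kernel have not been analyzed.

We find that, although all the noise is Gaussian, the output can have heavier tails than both the noise and the data. This is consistent with [4, 5], because the optimal coefficients are not uniformly Lipschitz near the initial time.

**Contributions.**

- Proposition 3.1 identifies the quantity $S$ that governs the error and bounds it away from $1$ for all hyperparameters.
- Theorem 3.2 gives the exact logarithmic tail of the output, in every dimension and for data tails ranging from power laws to the lognormal. Corollary 3.3 gives the sharp covariance cap that preserves the tail.
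- Theorem 4.1 gives the exact rate at which spurious jumps accumulate as observations become dense.

The proofs are in Appendices A and B.

## 2 Problem Setting

We recall the construction of [1] for one step, with time interval $[0,1]$ and previous observation $0$. The next observation $Z\in\mathbb R^d$ has law $\nu$, with $\mathbb E|Z|<\infty$. Let $\varphi$ be the standard Gaussian density. For $\eta,\rho>0$, set
$$
\tau_t=\rho^2+\eta^2t(1-t),\qquad k_t=\frac{\tau_t'}{2\tau_t},\qquad g_t^z(w)=k_t(|w|^2-d)+\frac{z\cdot w}{\sqrt{\tau_t}} .
$$
Let $j_t^z$ be the probability density proportional to $(g_t^z)_+\varphi$, with $j_t^z=\varphi$ if $g_t^z\equiv0$. Let $J_t^z$ be the law of $tz+\sqrt{\tau_t}\,W$ for $W\sim j_t^z$.

For a state $(t,x)$, write
$$
U=\frac{x-tZ}{\sqrt{\tau_t}},\qquad p_t(x)=\mathbb E\,\varphi(U),\qquad \mathbb E_{t,x}F=\frac{\mathbb E[F\varphi(U)]}{p_t(x)} .
$$
Given $Z$, the jump bridge leaves $x$ at rate $g_t^Z(U)_-$ and lands according to $J_t^Z$. The aggregated drift and jump kernel are
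$$
u_t(x)=\mathbb E_{t,x}\Big[Z-\frac{\eta^2t}{\sqrt{\tau_t}}U\Big],\qquad q_t(\mathrm dy,x)=\mathbb E_{t,x}\big[g_t^Z(U)_-\,J_t^Z(\mathrm dy)\big].
$$
Both the diffusion with coefficients $(u_t,\eta)$ and the jump process with kernel $q_t$ carry $\mathcal N(0,\rho^2I)$ to $\nu*\mathcal N(0,\rho^2I)$ [1, Proposition 3.4].

Let $\lambda_t(x)$ be the mass of $q_t(\cdot,x)$. Where it is positive, let $\mu_t(x)$ and $\Sigma_t(x)$ be the mean and covariance of the normalized kernel.

At each state, training minimizes $\mathbb E_{t,x}\mathrm{KL}\big(g_t^Z(U)_-J_t^Z,\lambda\mathcal N(\mu,\Sigma)\big)$, with terms independent of $(\lambda,\mu,\Sigma)$ removed. We also allow a constraint $\Sigma\preceq\kappa\tau_tI$ with $\kappa\in[1,\infty]$. **The method of [1] is the case $\kappa=\infty$.** The following is the usual moment-matching calculation.

**Proposition 2.1.** *The minimizer is $r_t(\cdot,x)=\lambda_t(x)\,\mathcal N(\mu_t(x),\Sigma^\kappa_t(x))$, where $\Sigma_t^\kappa$ is $\Sigma_t$ with its eigenvalues clipped at $\kappa\tau_t$.*

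For a superposition weight $\alpha\in[0,1)$, the *trained sampler* $Y$ starts from $\mathcal N(0,\rho^2I)$ and has generator
$$
\mathcal L_tF(x)=\alpha\Big(u_t\cdot\nabla F+\frac{\eta^2}2\Delta F\Big)(x)+(1-\alpha)\int\big(F(y)-F(x)\big)\,r_t(\mathrm dy,x).
$$
The drift is locally Lipschitz and the rate is locally bounded, so $Y$ is well defined up to a possible explosion.

## 3 Tails of the Learned Interpolating Process

### 3.1 The Inflation Factor

With $\|\cdot\|$ the operator norm, define
$$
S=\rho^{-2}\sup\{\|\Sigma_0(x)\|:\lambda_0(x)>0\},\qquad S_\kappa=\min\{S,\kappa\}.
$$
At time zero, $\mathbb E_{0,x}=\mathbb E$, so $S$ can be computed directly from $\nu$. With $\Phi$ the standard normal distribution function, put
$$
S_*=3+\frac{2(1-\Phi(1))}{\varphi(1)}=4.311\ldots
$$

**Proposition 3.1.** *The number $S$ is finite and depends only on the law of $\rho Z/\eta^2$.*

1. *If $\nu$ charges every open half-space whose boundary contains $0$, then $S>1+1/d$.*
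2. *If $d=1$, then $S\le S_*$. For fixed $\nu$, $S\to S_*$ as $\rho/\eta^2\to0$.*

The exact landing law has a large variance because a ball has been cut out of it, while its tail is only a polynomial multiple of the initial Gaussian tail. A Gaussian can match this variance only by widening its tail.

### 3.2 The Tail Exponent

Let $h(r)=\gamma(\log r)^\beta$, where $1\le\beta\le2$, $\gamma>0$, and $\gamma>1$ if $\beta=1$.

**Assumption (T).** Either $\Gamma=\mathbb R^d$, or $d=1$, $\Gamma=[0,\infty)$ and $\inf\operatorname{supp}\nu\in(-\infty,0)$. On the part of $\Gamma$ outside some ball, $\nu$ has a positive $C^1$ density $f$ such that, as $|z|\to\infty$,
$$
-\log\big(|z|^df(z)\big)\sim h(|z|),\qquad |z|\,|\nabla\log f(z)|=O\big(\sqrt{h(|z|)}\big).
$$

This implies $-\log\mathbb P(|Z|>R)\sim h(R)$. It covers multivariate Student laws with finite mean and one-dimensional Black–Scholes increments.

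**Theorem 3.2.** *Assume (T). For all $\eta,\rho>0$, $\alpha\in[0,1)$ and $\kappa\in[1,\infty]$, the trained sampler does not explode, and*
$$
-\log\mathbb P(|Y_1|>R)\ \sim\ \min\Big\{h(R),\ \log R+\frac{h(R)}{S_\kappa}\Big\}\qquad(R\to\infty).
$$

The proof follows this picture. Bridges heading for $|Z|\approx R$ separate from the others at a time of order $1/R$, up to logarithms, and at distance $\rho\sqrt{2h(R)}$. A particle beyond that distance is treated as one of them and carried to distance about $R$. It can start there, with probability about $e^{-h(R)}$. It can also jump early, with probability about $1/R$, and land there, with probability about $e^{-h(R)/S_\kappa}$.

Theorem 3.2 and Proposition 3.1 immediately give the following.

**Corollary 3.3.** *Assume (T).*

1. *If $\beta=1$, the output has tail index $\min\{\gamma,1+\gamma/S_\kappa\}$. If moreover $2<\gamma<S_\kappa$, then $\mathbb E|Z|^2<\infty$ but $\mathbb E|Y_1|^2=\infty$.*
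2. *If $\beta>1$, then $\mathbb P(|Y_1|>R)=\mathbb P(|Z|>R)^{1/S_\kappa+o(1)}$.*
3. *The relation $\log\mathbb P(|Y_1|>R)\sim\log\mathbb P(|Z|>R)$ holds for all laws satisfying (T) if and only if $\kappa=1$.*

When $\beta=1$ and $2<\gamma<S$, the one-step $W_2$ error in the hypothesis of [1, Theorem B.2] is therefore infinite at the minimizer of the loss. The cap $\kappa=1$ requires no change to the formula for the loss.

**Remark 3.4 (Factorized jumps).** If $\nu$ is a product measure, the factorized sampler of [1, Remark 3.7] consists of independent one-dimensional samplers. The results for $d=1$ then apply to each coordinate.

## 4 Densely Observed Time Series

Let $X$ be the sum of a linear drift, a real Brownian motion with volatility $\sigma>0$, and an independent compound Poisson process with rate $\vartheta>0$. Assume that the jump sizes have a positive Lipschitz density $f_0$ with finite first moment. Gaussian $f_0$ gives Merton's model for the log-price.

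We train on observations at the times $i/n$, $0\le i\le n$, and glue the trained bridges. Each bridge starts from a Gaussian of variance $\rho^2$ around the previous value. Even the exact kernel adds variance $\rho^2$ per step, so we use the diffusive scaling $\rho=\rho_0/\sqrt n$ and keep $\eta$ fixed.

Let $N_n(\ell)$ count the generated increments of modulus greater than $\ell$. A bridge that explodes is assigned the increment $0$; the proof does not depend on this convention. For the data, the corresponding count converges to a Poisson variable.

**Theorem 4.1.** *Fix $\eta,\rho_0,\ell>0$ and $\alpha\in[0,1)$. Let $S\in(2,S_*]$ be the inflation factor for $\rho Z/\eta^2\sim\mathcal N(0,\sigma^2\rho_0^2/\eta^4)$. If $\kappa>2$, then*
$$
\frac{\log N_n(\ell)}{\log n}\ \longrightarrow\ \frac12-\frac1{S_\kappa}>0\qquad\text{in probability}.
$$
*If $\kappa\le2$, then $\mathbb E N_n(\ell)\le n^{o(1)}$.*

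The threshold for polynomial growth is $2$, which is exactly the strict lower bound in Proposition 3.1. Hence no fixed choice of $\eta$, $\rho_0$ and $\alpha<1$ prevents divergence for the uncapped model.

**Remark 4.2.** If each bridge starts exactly at the previous value, Lemma A.7 applies with $x^\circ=0$. The lower bounds caused by an early jump then hold with $S$ replaced by $\|\Sigma_0(0)\|/\rho^2$. By (A.2), this exceeds $1+1/d$ for symmetric laws. In particular, the polynomial divergence in Theorem 4.1 persists.

## 5 Illustrations

The table evaluates the theorems for $d=1$ and $\kappa=\infty$.

| Data | Quantity | True value | Generated value | Limit as $S\to S_*$ |
|---|---|---|---|---|
| Student $t_3$ | tail index | $3$ | $1+3/S<2.5$ | $1.696$ |
| Student $t_4$ | tail index | $4$ | $1+4/S<3$ | $1.928$ |
| Black–Scholes | volatility read from the far tail | $\sigma$ | $\sqrt S\,\sigma>\sqrt2\,\sigma$ | $2.076\,\sigma$ |
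| Merton | growth exponent of $N_n(\ell)$ | $0$ | $1/2-1/S>0$ | $0.268$ |

The last column is the limit of vanishing smoothing. Reducing $\rho$ thus drives each exponent to its worst possible value.

## 6 Conclusions

Matching two moments of the jump kernel changes the exponent of rare events by an explicit amount, and a covariance cap restores it.

Our results concern the population minimizer in continuous time. A finite network or a fixed Euler step can cut off the effect at large $R$, and we have not quantified that cutoff. The cap corrects the exponent, but we do not claim that it makes the sampler exact. The case $\rho=0$ and an analogue of Theorem 3.2 for tails lighter than lognormal remain open.

## Appendix A. Proofs from Sections 2 and 3

Dividing space by $\rho$ replaces $(Z,\eta,\rho)$ by $(Z/\rho,\eta/\rho,1)$, so we take $\rho=1$. Then $1\le\tau_t\le1+\eta^2/4$ and $|k_t|\le k_0=\eta^2/2$. Write $\langle w\rangle=1+|w|$. Constants $c,C>0$ may depend on fixed parameters, but not on $t$, $x$ or $R$.

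The polynomial $g=g_t^z$ has Gaussian mean zero. Hence $\int g_+\varphi=\frac12\int|g|\varphi$ is a norm of its coefficient vector $(k_t,z/\sqrt{\tau_t})$. It follows that
$$
j_t^z(w)\le C\langle w\rangle^2\varphi(w),\tag{A.1}
$$
and that the first two moments of $j_t^z$ are Lipschitz functions of the direction of this vector. For the direction $(0,\hat x)$ with $|\hat x|=1$, the mean is $\sqrt{\pi/2}\,\hat x$. If $d=1$, the variance is then $2-\pi/2$.

### A.1 Proofs of the Propositions

*Proof of Proposition 2.1.* The objective is
$$
\lambda-\lambda_t\log\lambda+\frac{\lambda_t}2\Big(\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\Sigma_t)+(\mu-\mu_t)\cdot\Sigma^{-1}(\mu-\mu_t)\Big).
$$
If $\lambda_t=0$, the zero kernel is optimal. Otherwise the optimum has $\lambda=\lambda_t$ and $\mu=\mu_t$.

Write $P=\Sigma^{-1}$ in an eigenbasis of $\Sigma_t$, whose eigenvalues are $s_i>0$. Hadamard's inequality bounds the remaining terms below by $\sum_i(s_iP_{ii}-\log P_{ii})$, with equality only for diagonal $P$. Minimizing subject to $P_{ii}\ge1/(\kappa\tau_t)$ proves the claim. ∎

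*Proof of Proposition 3.1.* Up to a positive constant, $g_0^z$ equals $G_a(w)=|w|^2+2a\cdot w-d$, with $a=z/\eta^2$. Together with (A.1), this proves the first assertion.

Gaussian integration by parts gives $\int(|w|^2-d)F\varphi=\int (w\cdot\nabla F)\varphi$. Take $F=(G_a)_+$ and use $w\cdot\nabla G_a=G_a+d+|w|^2$. This yields
$$
\int|w|^2j_0^z=d+1+\frac{\int_{G_a>0}(d+|w|^2)\varphi}{\int(G_a)_+\varphi}>d+1.\tag{A.2}
$$

(1) The rate $\lambda_0$ is positive on the ball $|x|\le\sqrt d$, so $\mu_0$ is continuous there. By rotational symmetry about $a$ and reflection in $a^\perp$, the mean of $j_0^z$ is a positive multiple of $z$. On the boundary of the ball, only $z$ with $z\cdot x<0$ contribute, so $\mu_0(x)\cdot x<0$.

Brouwer's theorem now gives a zero of $\mu_0$ in the ball. At this point, (A.2) implies $\operatorname{tr}\Sigma_0>d+1$.

(2) The denominator in (A.2) is even and convex in $a$, so it is at least its value $2\varphi(1)$ at $a=0$. For $a=\sinh s\ge0$, the numerator is
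$$
\Big(\int_{e^s}^\infty+\int_{e^{-s}}^\infty\Big)(1+w^2)\varphi(w)\,\mathrm dw .
$$
Its derivative has the sign of $\sinh 2s-4s$, so it first decreases and then increases. Its value at $0$ is $4(1-\Phi(1))+2\varphi(1)>1$, and its limit at infinity is $1$.

Every $j_0^z$ therefore has second moment at most $S_*$, which gives $S\le S_*$. At $x=0$ the conditional rate does not depend on $z$. As $Z/\eta^2\to0$, bounded convergence gives $\Sigma_0(0)\to S_*$. ∎

### A.2 Estimates for the Generator

Let $x^*$ be the point of $\Gamma$ nearest to $x$. Define
$$
\begin{aligned}
b_t(x)&=\alpha u_t(x)+(1-\alpha)\int(y-x)\,r_t(\mathrm dy,x),\\
m_t(x)&=1+\int\big(|y-x|^2+|y-x|^4\big)\,r_t(\mathrm dy,x).
\end{aligned}
$$
For $t>0$ and $x\ne0$, put $v=|x|/t$, $\hat x=x/|x|$ and
$$
\psi(w)=\alpha\hat x+(1-\alpha)(\hat x\cdot w)_-\big(\sqrt{\pi/2}\,\hat x-w\big).
$$
Then $\int\psi\varphi=\hat x$. Moreover, $\hat x\cdot\psi\ge0$ everywhere, and $\hat x\cdot\psi\ge1$ where $\hat x\cdot w\le-1$.

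**Lemma A.1.**

1. *We have $b_t(x)=\mathbb E_{t,x}B$ for a vector $B$ with $|B|\le C\langle Z\rangle\langle U\rangle^3$. Also, $m_t(x)\le C\,\mathbb E_{t,x}[\langle Z\rangle\langle U\rangle^6]$.*
2. *If $t>0$ and $|x|\ge1$, then $\langle Z\rangle\le Cv\langle U\rangle$ and $|B-v\psi(U)|\le C\langle U\rangle^3/t$.*
3. *For $\ell>0$, $\;r_t(\{y:|y-x^*|>\ell\},x)\le C\langle x\rangle^2\,\mathbb E\langle Z\rangle\,p_t(x^*)^{-1}e^{-c\ell}$.*

*Proof.* (1) The kernels $r_t$ and $q_t$ have the same mass and mean. With $\bar w$ the mean of $j_t^Z$, we can therefore take
$$
B=\alpha\big(Z-\eta^2tU/\sqrt{\tau_t}\big)+(1-\alpha)\sqrt{\tau_t}\,g_t^Z(U)_-(\bar w-U).
$$
Every Gaussian vector $G$ satisfies $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$. By Jensen's inequality, the second and fourth moments of $r_t$ about $x$ are at most three times those of $q_t$. Now use (A.1) and $|g_t^Z(U)|\le C\langle Z\rangle\langle U\rangle^2$.

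(2) We have $Z=v\hat x-\sqrt{\tau_t}\,U/t$. This gives the first bound and
$$
\sqrt{\tau_t}\,g_t^Z(U)=v\,\hat x\cdot U+O(\langle U\rangle^2/t).
$$
The direction of the coefficient vector is $(0,\hat x)+O(\langle U\rangle/|x|)$, so $\bar w=\sqrt{\pi/2}\,\hat x+O(\langle U\rangle/|x|)$. Substitute these expansions into $B$.

(3) Assume $\lambda_t(x)>0$, and let $s$ be the second moment of $q_t/\lambda_t$ about $x^*$. Put $U^*=(x^*-tZ)/\sqrt{\tau_t}$. For small $c$, Jensen's inequality and (A.1) give
$$
\lambda_t(x)e^{cs}\le C\langle x\rangle^2\,\mathbb E_{t,x}\big[\langle Z\rangle e^{|U^*|^2/4}\big]\le C\langle x\rangle^2\,\frac{\mathbb E\langle Z\rangle}{p_t(x^*)}.
$$
The last step is immediate if $x=x^*$. Otherwise $x<0=x^*$ and $Z$ is bounded below. The integrand is then at most $C\langle Z_+\rangle e^{t^2Z_+^2/(4\tau_t)}$, which is nondecreasing in $Z$. Passing from $\mathbb E_{t,0}$ to $\mathbb E_{t,x}$ reweights by the nonincreasing function $e^{txZ/\tau_t}$, and so cannot increase its expectation.

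Finally, the Gaussian tail bound shows that the rate in question is at most $C\lambda_t(x)e^{-c\ell^2/s}$. Use $s+\ell^2/s\ge2\ell$. ∎

Fix $\theta\in(0,1/2]$ and let $\mathcal A=\{z:|z-x/t|\le(1-\theta)v\}$. Outside $\mathcal A$ we have $|U|>(1-\theta)|x|/\sqrt{\tau_t}$. Hence, for large $|x|$ and every Borel set $E$,
$$
\mathbb E_{t,x}\big[\langle U\rangle^7;Z\in E\setminus\mathcal A\big]\le\frac{C|x|^7\nu(E)}{p_t(x)}\,e^{-(1-\theta)^2|x|^2/(2\tau_t)}.\tag{A.3}
$$

**Lemma A.2.** *Fix $C_0$ and let $|x|$ be large. Suppose that $\nu$ has a positive Lipschitz density $f$ on $\mathcal A$ with $|z||\nabla\log f|\le D$, where $1\le D\le C_0|x|$. Then $p_t(x)\ge ct^{-d}f(x/t)$. Under $\mathbb E'=\mathbb E_{t,x}[\,\cdot\mid Z\in\mathcal A]$,*
$$
\mathbb E'\langle U\rangle^7\le C,\qquad |\mathbb E'\psi(U)-\hat x|\le CD/|x|,\qquad \hat x\cdot\mathbb E'\psi(U)\ge c.
$$

*Proof.* The set $\mathcal A$ is convex, and $|z|\ge\theta v$ on it. Given $Z\in\mathcal A$, the variable $U$ has density proportional to $\varphi e^\chi$ on the ball of radius $(1-\theta)|x|/\sqrt{\tau_t}$, where
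$$
\chi(w)=\log\frac{f((x-\sqrt{\tau_t}w)/t)}{f(x/t)},\qquad|\chi(w)|\le\frac{CD}{|x|}|w|.
$$
Thus $e^{-C|w|}\le e^{\chi}\le e^{C|w|}$ and $|e^\chi-1|\le C(D/|x|)|w|e^{C|w|}$. Integrating these bounds proves all four claims, since truncation to the ball costs $O(e^{-c|x|^2})$. ∎

Call $(t,x)$ *regular* if Lemma A.2 applies with $C_0=1$ and
$$
p_t(x)\ge|x|^8e^{-(1-\theta)^2|x|^2/(2\tau_t)}.
$$
At such a point, (A.3) is $O(1/|x|)$. Lemmas A.1 and A.2 then give
$$
|b_t(x)-x/t|\le CD/t,\qquad m_t(x)\le Cv.\tag{A.4}
$$

**Lemma A.3.** *Start $Y$ at $(t,x)$ with $x\in\Gamma$. Suppose that every point of the cone*
$$
\{(s,y):t\le s\le1,\ |y/s-x/t|\le\theta v\}
$$
*is regular with the same $D$, and that $|x|/D$ exceeds a sufficiently large constant.*

1. *The process leaves the cone with probability at most $C/|x|$.*
2. *Let $L$ be large. If $|x|\ge L^6$, $v\le e^{CL^2}$, $\mathbb E|Z|\le C$, and $p_s(y)\ge e^{-CL^2}$ on the cone, this probability is at most $e^{-cL^3}$.*

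*Proof.* Up to the exit time,
$$
\frac{Y_s}s-\frac xt=\int_t^s\Big(b_{s'}(Y_{s'})-\frac{Y_{s'}}{s'}\Big)\frac{\mathrm ds'}{s'}+M_s
$$
for a martingale $M$. By (A.4), the integral has modulus at most $CD/t=CDv/|x|\le\theta v/4$. The predictable variation of $M$ has trace at most $Cv/t=Cv^2/|x|$. Doob's inequality proves (1).

For (2), consider the jumps of $Y$ longer than $L^3$. By Lemma A.1(3), their rate and the first moment of their kernel are at most $e^{-cL^3}$. With probability at least $1-e^{-cL^3}$ none occurs, and their compensator contributes less than $\theta v/4$. The remaining martingale has jumps at most $L^3/t\le vL^{-3}$ and predictable variation at most $Cv^2L^{-6}$.

We apply the Bernstein–Freedman inequality [11, Appendix B] to each coordinate, with $\ell=\theta v/(2\sqrt d)$. It states that a martingale starting at $0$, with jumps bounded by $a$ and predictable variation bounded by $w$, satisfies $\mathbb P(\sup|M|\ge\ell)\le2e^{-\ell^2/(2w+2a\ell)}$. This proves (2). ∎

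### A.3 The Upper Bound

To cover Theorem 4.1 as well, we let $\nu=\nu_R$ depend on $R\to\infty$. Put $L=\log R$, and let $H=H_R$ satisfy $L\le H\le CL^2$. We use the following properties for large $R$.

- **(F1)** $\nu_R\to\nu_\infty$ in $W_1$. Either $\nu_R=\nu_\infty$ satisfies (T), or $\Gamma=\mathbb R$ and $\nu_\infty$ has full support. The quantities $S,\lambda_0,\Sigma_0$ refer to $\nu_\infty$.
- **(F2)** For each $\delta\in(0,1)$ there is $\varepsilon\in(0,1)$ such that $\mathbb E[|Z|;|Z|>R^{1-\varepsilon}]\le R^{1-\varepsilon}e^{-(1-\delta)H}$.
- **(F3)** There are $\bar v\in[R,R^C]$ and $D\in[1,C\sqrt H]$ with two properties. First, $p_t(x)\ge e^{-CH}$ whenever $x\in\Gamma$ and $|x|/t\le\bar v$. Second, on $\{z\in\Gamma:L^5\le|z|\le2\bar v\}$ there is a positive Lipschitz density with $|z||\nabla\log f|\le D$.

Under (T), these hold with $H=h(R)$ and $\bar v=R^K$, for any fixed $K\ge1$. Indeed, integration gives
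$$
\mathbb E[|Z|;|Z|>r]\le r\,e^{-(1+o(1))h(r)},\tag{A.5}
$$
which implies (F2) if $(1-\varepsilon)^2>1-\delta$. The density bound is part of (T). The bound on $p_t$ follows by integrating over a ball of fixed, sufficiently large radius around $x/t$.

Under (F1) and (F3), Lemma A.3 applies with $\theta=1/2$ whenever $x\in\Gamma$, $|x|\ge L^6$ and $|x|/t\le\bar v/2$. From such a starting point,
$$
\mathbb P\Big(\Big|\frac{Y_s}s-\frac xt\Big|\le\frac{|x|}{2t}\text{ for all }s\in[t,1]\Big)\ge1-e^{-cL^3}.\tag{A.6}
$$

Assume (F1)–(F3) for the rest of this subsection. Fix $\delta,\varepsilon$ as in (F2), and set $t_1=L^7/R$ and $H_1=(1-\delta)H$. Let $q'$ be the part of $q_t(\cdot,x)$ coming from $|Z|\le R^{1-\varepsilon}$, and let $\lambda'$ be its mass.

**Lemma A.4.** *Uniformly for $t\le t_1$ and $|x|^2\le2H$, we have $p_t(x)\ge\varphi(x)/2$ and $\lambda'\le CL^2$. Where $\lambda'>0$, the law $q'/\lambda'$ has bounded mean and covariance at most $(S+o(1))I$.*

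*Proof.* For $|Z|\le R^{1-\varepsilon}$, the quantities $tZ$, $U-x$ and $\varphi(U)/\varphi(x)-1$ are $O(L^CR^{-\varepsilon})$. This gives the bounds on $p_t$, $\lambda'$ and the mean. It also gives
$$
\Big|g_t^Z(U)_-\frac{\varphi(U)}{\varphi(x)}-g_0^Z(x)_-\Big|\le L^CR^{-\varepsilon}\langle Z\rangle.\tag{A.7}
$$
The first two moments of $J_t^Z$ and $J_0^Z$ differ by $o(1)$, uniformly. It remains to control the normalized mixing weights, including where $\lambda'$ is very small.

Suppose first that (T) holds with $\Gamma=\mathbb R^d$. Then $\lambda_0$ is continuous and positive. For $|x|\ge1$, it is at least the $\nu$-mass of the unit ball around $-Cx$, for a large constant $C$. Hence $\lambda_0(x)\ge R^{-o(1)}$ when $|x|^2\le2H$. By (A.5) and (A.7), the normalized mixing measures of $q'$ and $q_0(\cdot,x)$ differ by $o(1)$ in total variation. This proves the claim in this case.

In the remaining cases, $d=1$. It suffices to consider sequences of states with $\lambda'>0$ whose positions converge to some $x\in[-\infty,\infty]$.

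- If $x=\pm\infty$, every $z$ of positive weight tends uniformly to $\mp\infty$. The variance tends to $2-\pi/2<S$.
- If $x$ is finite and $\lambda_0(x)>0$, then (F1) and (A.7) show that the variance tends to $\Sigma_0(x)\le S$.
- If $x$ is finite and $\lambda_0(x)=0$, then $\Gamma=[0,\infty)$ and $x>0$. Put $z_-=\min\operatorname{supp}\nu$. The condition $g_0^z(x)<0$ means $z<k_0(1/x-x)$, so this threshold is at most $z_-$. Every $z$ of positive weight in $q'$ satisfies $z_-\le z\le k_0(1/x-x)+o(1)$. The threshold therefore equals $z_-$, and the variance tends to that of $J_0^{z_-}$. Since the threshold is strictly decreasing in $x$, this variance equals $\lim_{x'\uparrow x}\Sigma_0(x')\le S$. ∎

**Lemma A.5.** *Let $T=\inf\{t:|Y_t|^2\ge2H_1\}$. Then*
$$
\mathbb P(T\le t_1)\le e^{o(H)}\big(e^{-H_1}+R^{-1}e^{-H_1/S_\kappa}\big).
$$

*Proof.* Let $\Psi(x)=\exp\min\{|x|^2/2,H_1\}$, and consider $t\le t_1$ and $|x|^2<2H_1$. Since $t|Z|\le|x|+C|U|$, property (F2) and Lemma A.4 give
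$$
\mathbb E_{t,x}\big[\langle Z\rangle\langle U\rangle^2\langle tZ\rangle^2;|Z|>R^{1-\varepsilon}\big]\le Q:=CL^2R^{1-\varepsilon}e^{-H_1}\Psi(x).
$$
Consequently $\int\langle y\rangle^2\,\mathrm d(q_t-q')\le CQ$ and $|u_t(x)|\le C(1+Q)$. The diffusion part of $\mathcal L_t\Psi$ is thus at most $CL^4R^{1-\varepsilon}\Psi$.

If $Q>\lambda'/L$, then $\lambda_t(x)\le CLQ$, and so
$$
\int\Psi\,\mathrm dr_t\le CLQe^{H_1}\le CL^3R^{1-\varepsilon}\Psi(x).
$$

If $Q\le\lambda'/L$, the first two moments of $q_t/\lambda_t$ and $q'/\lambda'$ differ by $o(1)$. The landing Gaussian then has bounded mean and covariance at most $(S_\kappa+o(1))I$. For fixed $S'>S_\kappa\ge1$,
$$
\Psi(y)\le e^{(1-1/S')H_1}e^{|y|^2/(2S')},
$$
and the last factor has a bounded integral under this Gaussian. Also $\lambda_t(x)\le CL^2$.

Letting $S'\downarrow S_\kappa$, we obtain in both cases
$$
\mathcal L_t\Psi\le CL^4R^{1-\varepsilon}\Psi+e^{(1-1/S_\kappa)H_1+o(H)}.
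$$
We have $\mathbb E\Psi(Y_0)\le L^C$ and $t_1L^4R^{1-\varepsilon}\to0$. Dynkin's formula and Gronwall's inequality give
$$
\mathbb E\Psi(Y_{T\wedge t_1})\le L^C+t_1e^{(1-1/S_\kappa)H_1+o(H)}.
$$
Markov's inequality finishes the proof. ∎

**Proposition A.6.** *Under (F1)–(F3), with explosion included in the event,*
$$
\mathbb P\Big(\sup_t|Y_t|>3R/L\Big)\le e^{o(H)}\big(e^{-H}+R^{-1}e^{-H/S_\kappa}\big).
$$

*Proof.* Work on $\{T>t_1\}$, and let $T'>t_1$ be the first time that $|Y|\ge L^6$. There is nothing to prove if $T'>1$. By (F3) and Lemma A.1(3), outside an event of probability $e^{-cL^3}$, every jump in $[t_1,T']$ lands within $L^3$ of $(Y_{t-})^*$. In particular, $|Y_{T'}|\le2L^6$.

If $\Gamma=[0,\infty)$, these jumps land in $[-L^3,\infty)$. Moreover, $u_t\ge-C$ on the negative axis, because $Z$ is bounded below. Reaching $-L^6$ then requires a Brownian oscillation of order $L^6$, which has probability at most $e^{-cL^{12}}$. We may therefore assume that $Y_{T'}\in\Gamma$.

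Since $|Y_{T'}|/T'\le2R/L$, (A.6) bounds the rest of the path by $3R/L$, except with probability $e^{-cL^3}$. Apply Lemma A.5 and let $\delta\downarrow0$. ∎

### A.4 The Lower Bound

Fix $\delta\in(0,1/3)$ and define the shell
$$
\mathcal S=\{x\in\Gamma:(1+2\delta)H\le|x|^2/2\le(1+3\delta)H\}.
$$

**Lemma A.7.** *Assume (F1), and let $0\le t'<t''\to0$. The first jump occurs in $[t',t'']$ and lands in $\mathcal S$ with probability at least*
$$
(t''-t')\,e^{-(1+3\delta)H/S_\kappa-o(H)}.
$$

*Proof.* Given $0<S'<S_\kappa$, choose $x^\circ$ with $\lambda_0(x^\circ)>0$ and $\|\Sigma_0(x^\circ)\|>S'$. Near $(0,x^\circ)$, the coefficients are built from $\nu_R$-integrals of continuous functions bounded by $C\langle z\rangle$. By (F1), on a fixed neighborhood of this point and for large $R$,
$$
c\le\lambda_t\le C,\qquad|u_t|+|\mu_t|\le C,\qquad S'\le\|\Sigma_t^\kappa\|\le C.
$$

With probability at least $c$, the motion without jumps starts in this neighborhood and stays there until $t''$. Given such a path, the first jump time has density at least $c$ on $[t',t'']$.

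The landing Gaussian gives $\mathcal S$ mass at least $e^{-(1+3\delta)H/S'-o(H)}$. To see this, restrict its coordinate along a top eigenvector pointing into $\Gamma$ to a unit interval in the middle of the shell, and keep its other coordinates bounded. Let $S'\uparrow S_\kappa$. ∎

**Lemma A.8.** *Assume (T), with $H=h(R)$. Starting from any $(t,x)\in[0,1/R]\times\mathcal S$, we have $\mathbb P(|Y_1|\ge RL^{-C})\ge c$.*

*Proof. Step 1: very small times.* By (A.5), we can choose $K\ge2$ such that $\mathbb E[|Z|;|Z|>R^{K-1}]\le e^{-3H}$. For $s\le R^{-K}$ and $|y|^2\le6H$, we have $\varphi(U)\sim\varphi(y)$ on $\{|Z|\le R^{K-1}\}$. Splitting at this level gives $\lambda_s(y)+|u_s(y)|\le CL^2$.

With probability $1-o(1)$, the process therefore moves by less than $1$ before time $R^{-K}$. We may assume that $R^{-K}\le t\le1/R$ and that $x$ is within distance $1$ of $\mathcal S$.

*Step 2: the generator beyond the shell.* Consider $s\in[R^{-K},R^{-3/4}]$ and $y$ in
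$$
\mathcal O=\{y\in\Gamma:\sqrt{2(1+\delta)H}<|y|<L^6\}.
$$
Here $|y|^2/\tau_s=|y|^2+o(1)$. Property (F3) with $\bar v=R^{K+1}$, together with the contribution of $|Z|\le\sqrt R$, gives
$$
p_s(y)\ge c\exp\big(-\min\{|y|^2/2,C_1H\}\big).
$$
Choose $\theta\in(0,1/2]$ so that $2\theta C_1\le1/10$ and $(1-\theta)^2(1+\delta)>1$. Define $\mathcal A$ at the state $(s,y)$, and let $\omega=\mathbb P_{s,y}(Z\in\mathcal A)$. Lemma A.2 applies because $D\le C\sqrt H\le C|y|$.

We have $\nu(|z|>\sqrt R)\le e^{-H/5}$. Splitting at $|Z|=\sqrt R$, and using (A.3) and Lemma A.1(2), yields
$$
\mathbb E_{s,y}\big[\langle Z\rangle\langle U\rangle^6;Z\notin\mathcal A\big]\le L^C\sqrt R+\frac{L^C}s\,e^{2\theta C_1H-H/5}\le\frac{R^{-c}}s .
$$
Since $|y|\to\infty$, Lemmas A.1 and A.2 now give
$$
\hat y\cdot b_s(y)\ge\frac{c\,\omega|y|-R^{-c}}s,\qquad m_s(y)\le\frac{C\omega|y|+R^{-c}}s.\tag{A.8}
$$
If $s\ge1/R$, then $|y|/s\le RL^6$. Hence $p_s(y)\ge cs^{-d}f(y/s)\ge e^{-(1+o(1))H}$. By (A.3) and the choice of $\theta$, we have $\omega\ge1/2$ at these times.

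*Step 3: a supermartingale.* Let $V(y)=1/\max\{1,|y^*|\}$. For $y\in\mathcal O$ and every $w$,
$$
V(y+w)-V(y)-\nabla V(y)\cdot w\le C|y|^{-3}(|w|^2+|w|^4).
$$
For $|w|\le|y|/2$ this is Taylor's formula, and otherwise it follows from $V\le1$. Combining it with (A.8), we find $c_1>0$ such that
$$
\mathcal L_sV\le(R^{-c}-2c_1\omega)V/s\quad\text{on }\mathcal O.
$$
Let $T$ be the minimum of $t_2=L^{6/c_1}/R$ and the exit time from $\mathcal O$. Up to $T$, the process
$$
V(Y_s)\,(s/t)^{-R^{-c}}\max\{1,Rs\}^{c_1}
$$
is a supermartingale. Its middle factor is $1-o(1)$, and its initial value is at most $(1+o(1))(2(1+2\delta)H)^{-1/2}$.

Unless $Y_T\in\Gamma$ and $|Y_T|\ge L^6$, its final value is at least $(1-o(1))(2(1+\delta)H)^{-1/2}$. This includes the case of no exit, where $V(Y_{t_2})(Rt_2)^{c_1}\ge1$. Thus
$$
\mathbb P(Y_T\in\Gamma,\ |Y_T|\ge L^6)\ge1-\sqrt{\frac{1+\delta}{1+2\delta}}-o(1).
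$$
By Lemma A.1(3), $|Y_T|\le2L^6$ with probability $1-o(1)$. Then (A.6) gives $|Y_1|\ge L^6/(2t_2)$ with probability at least $c$. ∎

*Proof of Theorem 3.2.* Proposition A.6 gives the upper bound on the tail. Letting $R\to\infty$ in it also excludes explosion.

For the lower bound, $\mathbb P(Y_0\in\mathcal S)\ge e^{-(1+3\delta)H-o(H)}$. Combine this with Lemma A.7 on $[0,1/R]$, Lemma A.8 and the strong Markov property:
$$
\mathbb P(|Y_1|\ge RL^{-C})\ge e^{-o(H)}\max\big\{e^{-(1+3\delta)H},\ R^{-1}e^{-(1+3\delta)H/S_\kappa}\big\}.
$$
Multiplying $R$ by a power of $\log R$ changes both $h(R)$ and $\log R$ by a factor $1+o(1)$. Let $\delta\downarrow0$. ∎

## Appendix B. Proof of Theorem 4.1

The increments of $X$ are independent of the memory, and the bridges are translation equivariant. The generated increments are therefore i.i.d.

Multiply time by $n$ and space by $R=1/\rho=\sqrt n/\rho_0$. One bridge becomes the sampler of Section 2 with smoothing $1$, fixed noise level $\eta/\rho_0$, and data law
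$$
\nu_R=e^{-\vartheta/n}\,\mathcal N\big(O(1/R),\sigma^2/\rho_0^2\big)+(1-e^{-\vartheta/n})\,R^{-1}f_n(z/R)\,\mathrm dz .
$$
Here $f_n$ is the density of $X_{1/n}$ given at least one jump. It is the convolution of $f_0$ with a law tending to $\delta_0$ in $W_1$. Hence the $f_n$ are uniformly Lipschitz, have bounded first moments, and converge uniformly to $f_0$.

*Upper bound.* Put $H=2L$. The second component of $\nu_R$ has first absolute moment $O(1/R)$. This gives (F1) with $\nu_\infty=\mathcal N(0,\sigma^2/\rho_0^2)$, whose inflation factor is the one in the theorem. It also gives (F2) with $\varepsilon=\delta$.

For fixed $K\ge1$ and $|z|\le2KR$, the second component has density at least $cR^{-3}$ and derivative $O(R^{-4})$. The Gaussian component and its derivative are $O(e^{-cL^{10}})$ on $|z|\ge L^5$. Thus (F3) holds with $\bar v=KR$ and $D=O(1)$. Proposition A.6 yields
$$
\mathbb P\Big(\sup_t|Y_t|>\ell R\Big)\le R^{o(1)}\big(R^{-2}+R^{-1-2/S_\kappa}\big).\tag{B.1}
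$$

*Lower bound.* Fix $\delta\in(0,1/3)$, and choose $\theta\in(0,1/2]$ with $(1-\theta)^4(1+2\delta)>1$. Let $t'=\sqrt H/(4\ell R)$. For $(t,x)\in[t',2t']\times\mathcal S$, we have $2\ell R<|x|/t\le8\ell R$. Every point $(s,y)$ of the cone in Lemma A.3 therefore satisfies
$$
\ell R<|y|/s\le12\ell R,\qquad|y|\ge(1-\theta)|x|.
$$
Lemma A.2 applies there with $D=O(1)$. It gives $p_s(y)\ge cs^{-1}R^{-3}\ge ce^{-H}/|y|$.

All these points are regular. For $|y|>L$, this follows from the boundedness of $\tau_s$. For $|y|\le L$, we have $\tau_s=1+o(1)$, and it follows from the choice of $\theta$.

By Lemma A.3(1), the process started at $(t,x)$ stays in the cone with probability $1-o(1)$. On that event it does not explode, and $|Y_1|>\ell R$. Applying Lemma A.7 on $[t',2t']$ and letting $\delta\downarrow0$, we obtain
$$
\mathbb P(|Y_1|>\ell R)\ge R^{-1-2/S_\kappa-o(1)}.\tag{B.2}
$$

*Conclusion.* The variable $N_n(\ell)$ is binomial with $n=\rho_0^2R^2$ trials. If $\kappa\le2$, (B.1) bounds its mean by $n^{o(1)}$. If $\kappa>2$, then $S_\kappa>2$ by Proposition 3.1. By (B.1) and (B.2), the mean is then $n^{1/2-1/S_\kappa+o(1)}$, which tends to infinity. Chebyshev's inequality completes the proof. ∎
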